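# Entrance Fees as an Instrument: Deterministic Strategyproof Location of Any Number of Facilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In the entrance fee model of facility location, an agent pays for her trip to a facility and for admission, and the admission price is a fixed function of the location. We ask what the planner gains if she may add a surcharge after seeing the reports. All users of a facility pay the same fee, agents choose facilities freely, and surcharges count in full as cost. Without fees, no deterministic anonymous strategyproof mechanism for three or more facilities on the line has a bounded approximation ratio. We show that surcharges remove this obstacle. For any number $m\ge2$ of facilities on the line and any entrance fee function with finite max-min ratio $r_e$, including the zero function, we give such a mechanism. Its ratio is at most $\max\{r_e,2^{m+1}-2\}$ for the maximum cost and at most $\max\{r_e,(2^m-1)n\}$ for the total cost of $n$ agents. When $n=m+1$ and $r_e\le2$, its ratio for the maximum cost is $2$, which is optimal among deterministic strategyproof mechanisms.

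## 1 Introduction

In a facility location game, $n$ agents report positions on the real line and a planner opens $m$ facilities. Following Procaccia and Tennenholtz [11], one seeks strategyproof mechanisms that approximately minimize the total cost (the utilitarian objective) or the maximum cost (the egalitarian objective). Deterministic mechanisms with bounded ratios exist for one and two facilities. Fotakis and Tzamos [3, Theorem 7.1] proved that for $m\ge3$ and $n\ge m+1$, every deterministic anonymous strategyproof mechanism has an unbounded ratio.

Positive results for more facilities use randomization. The Equal Cost mechanism has ratio $2$ for the maximum cost and $n$ for the total cost, for every $m$ [4]. Constant ratios for the total cost are known for three facilities [1, 9], and for any fixed $m$ if the mechanism may restrict which facility an agent uses [2].

**Facility location games with surcharges.** Ma, Xiao, Bai and Khoussainov [10] introduced a model in which a facility at $\ell$ charges an entrance fee $e(\ell)$, and designed mechanisms for one and two facilities. There the fee is a complication that the planner must accommodate. Yet a planner who sells tickets can usually raise their price. This suggests the following question.

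> *Can raising entrance fees make deterministic strategyproof mechanisms possible where none existed?*

A surcharge is a weak instrument. Unlike a Groves payment [7], it cannot be tailored to an agent: there are only $m$ prices, and everyone may choose among them. It is also a pure loss in the objective, as in money burning [8].

The case $e\equiv0$ and $n=m+1$ shows why it can still help. Let $g$ be the smallest distance between two reports. Give a closest pair a facility at their midpoint with fee $g/2$, and give every other agent her own facility with fee $g$. A truthful agent pays at most $g$. Suppose an agent at $y$ reports $y'$, changing $g$ to $g'$. A facility of her own now costs her $|y-y'|+g'\ge g$. Every other facility costs her at least the distance to some other agent, which is again at least $g$.

This argument depends on almost every agent having a private facility. With many agents, a single location and a single price must keep a whole group truthful.

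The closest earlier work lets facilities leave the line. Fullerton, Hu and Plaxton [5] place them in the Manhattan plane, which is equivalent to our model with $e\equiv0$. For two facilities they obtain a constant ratio for the total cost, but their mechanisms are only approximately strategyproof. Gomes, Klumper, Schäfer and Schlöter [6] obtain an exactly strategyproof $\sqrt2$-approximation for the maximum cost with one facility in the Euclidean plane. The shared facility above is the Manhattan analogue of their lifted midpoint.

**Contribution.** We answer the question affirmatively for all $m\ge3$ and all $n$. Table 1 gives the results for $e\equiv0$, and Theorems 2–5 cover every $e$ with finite max-min ratio. To our knowledge, these are the first bounded ratios for three or more facilities on all profiles by a deterministic strategyproof mechanism that uses only posted fees.

| | Without surcharges [3] | With surcharges |
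|---|---|---|
| Total cost | unbounded | at most $(2^m-1)n$ |
| Maximum cost | unbounded | between $2$ and $2^{m+1}-2$ |
| Maximum cost, $n=m+1$ | unbounded | exactly $2$ |

*Table 1: Best ratios of deterministic anonymous strategyproof mechanisms for $e\equiv0$ and $n>m\ge3$.*

Our approach is to fix the agents' costs first and find the facilities afterwards. From the set $S$ of reports we build a 1-Lipschitz function $h_S$. A new report can only raise this function, and never changes its value at the reported point. These properties give strategyproofness, much as in the usual argument with image sets (see [3]). The main work is to show that $m$ facilities suffice to realize these costs.

Section 2 gives the model, and Section 3 constructs $h_S$. Sections 4 and 5 treat the two objectives. Section 6 lists open problems.

## 2 Model

There are $n$ agents with position profile $\mathbf x=(x_1,\dots,x_n)\in\mathbb R^n$, and $m\ge2$ facilities. The *entrance fee function* $e:\mathbb R\to\mathbb R_{\ge0}$ is public, with infimum $e_{\min}$ and supremum $e_{\max}$. As in [10], its *max-min ratio* $r_e$ is $1$ if $e$ is constant and $e_{\max}/e_{\min}$ otherwise. **We assume throughout that $r_e<+\infty$.** Thus $e_{\max}=r_e\,e_{\min}<+\infty$.

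An *outcome* $o$ consists of $m$ pairs $(\ell_j,\varphi_j)$, where $\ell_j\in\mathbb R$ is a location and $\varphi_j\ge e(\ell_j)$ is a fee. The difference $\varphi_j-e(\ell_j)$ is the *surcharge*. The cost of an agent at $y$ is
$$\mathrm{cost}(y,o)=\min_j\bigl(|y-\ell_j|+\varphi_j\bigr).$$
The sum and the maximum of the agents' costs are $TC(\mathbf x,o)$ and $MC(\mathbf x,o)$. Their infima over all outcomes are $OPT_{tc}(\mathbf x)$ and $OPT_{mc}(\mathbf x)$. Surcharges only raise costs, so these benchmarks are the same as in [10].

A *deterministic mechanism* $f$ maps profiles to outcomes. It is *anonymous* if permuting the reports does not change the outcome. It is *strategyproof* if
$$\mathrm{cost}(x_i,f(\mathbf x))\le \mathrm{cost}(x_i,f(x_i',\mathbf x_{-i}))$$
for all $\mathbf x$, $i$ and $x_i'$. Its ratio for the total cost is at most $\rho$ if $TC(\mathbf x,f(\mathbf x))\le\rho\cdot OPT_{tc}(\mathbf x)$ for all $\mathbf x$, and likewise for the maximum cost.

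For a finite set $S\subset\mathbb R$, let $G(S)$ be the least $G$ such that $S$ can be partitioned into at most $m$ sets of consecutive points, each of diameter at most $G$.

**Observation 1.** *If $S=\{x_1,\dots,x_n\}$, then $OPT_{tc}(\mathbf x)\ge n\,e_{\min}+G(S)$ and $OPT_{mc}(\mathbf x)\ge e_{\min}+G(S)/2$.*

*Proof.* Given an outcome, group the points by their geographically nearest facility, breaking ties consistently to the left. Some group has diameter at least $G(S)$, so the distances from its two extreme points to that facility sum to at least $G(S)$. Every agent pays at least $e_{\min}$ plus her distance to the nearest facility. ∎

## 3 Structural Properties

Fix a finite set $S\subset\mathbb R$. For $z>\min S$, let $z^-$ be the largest point of $S$ strictly smaller than $z$, and let $\delta(z)=z-z^-$.

### 3.1 Reach and Spread

We need two ways of estimating how large a cost is affordable. The first looks only to the left. Define the *reach* $\lambda_j$ and the *covered set* $C_j$ by $\lambda_1\equiv+\infty$ and, for $j=1,\dots,m$,
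$$C_j=\bigcup_{s\in S}\{z\in\mathbb R: s<z\le s+\lambda_j(s)\},\qquad \lambda_{j+1}(z)=\text{length of }C_j\cap(-\infty,z].$$
Roughly, $\lambda_j(s)$ is large when $j-1$ facilities cannot serve the points up to $s$ well.

The second looks only to the right. For $0\le j\le m$, the *spread* $P_j(b)$ is the largest $D$ such that $S\cap[b,+\infty)$ contains $m-j$ points at pairwise distances at least $D$. It is $0$ if this set has fewer than $m-j$ points. It is $+\infty$ if the set has enough points and $m-j\le1$. In particular, $P_m\equiv+\infty$.

**Lemma 1.**

(a) *Each $\lambda_j$ is nondecreasing and each $P_j$ is nonincreasing. Moreover $\lambda_{j+1}\le\lambda_j$, $C_{j+1}\subseteq C_j$ and $P_j\le P_{j+1}$.*

(b) *A point $z>\min S$ lies in $C_j$ if and only if $\delta(z)\le\lambda_j(z^-)$. In that case $\lambda_{j+1}(z)\ge\delta(z)$.*

(c) *Adding points to $S$ does not decrease $\lambda_j$, $C_j$ or $P_j$, and does not increase $\delta$.*

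(d) *The values $\lambda_j(z)$ and $\delta(z)$ and the set $C_j\cap(-\infty,z]$ depend only on $S\cap(-\infty,z)$.*

*Proof.* The claims about $P_j$ and $\delta$, and the monotonicity of $\lambda_j$, are immediate. We have $\lambda_2\le\lambda_1$. If $\lambda_{j+1}\le\lambda_j$, then $C_{j+1}\subseteq C_j$ and hence $\lambda_{j+2}\le\lambda_{j+1}$. This proves (a). Parts (c) and (d) follow by the same induction on $j$. The equivalence in (b) holds because $s+\lambda_j(s)$ is nondecreasing in $s$. When it applies, $(z^-,z]\subseteq C_j$, which gives the inequality. ∎

### 3.2 Tents and Their Monotonicity

Let $a\in S$, $b>a$ and $p=(a+b)/2$. For $1\le j\le m$, the interval $[a,b]$ is a *$j$-tent* with *apex* $p$ if
$$z\in C_j\quad\text{and}\quad\delta(z)\le P_j(b)\qquad\text{for all }z\in(a,p].\tag{1}$$
A *tent* is a $j$-tent for some $j$, and its *rank* is the largest such $j$. A tent is *maximal* if no other tent contains it.

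For fixed $a$ and $j$, the set of $b$ satisfying (1) is empty or has the form $(a,b^*]$. Indeed, decreasing $b$ preserves (1). The set is bounded, because $P_1(b)=0$ for $b>\max S$ and $C_j$ is bounded for $j\ge2$. It contains its supremum, because $P_j$, $\delta$ and $z\mapsto z^-$ are left-continuous.

Hence there are finitely many maximal tents, and every tent lies in one of them. Of two maximal tents, the one with the larger apex has the larger right end. Define
$$h_S(y)=\max\Bigl\{0,\ \max_{\text{tents }[a,b]}\min\{y-a,\,b-y\}\Bigr\},$$
with $h_S\equiv0$ if there are no tents. This function is 1-Lipschitz, and only maximal tents matter in its definition.

Suppose $h_S(y)>0$ and $[a,b]$ attains the maximum. If its apex is to the right of $y$, we can shorten it to $[a,2y-a]$ without changing its value at $y$. So there is always a tent with
$$a<p\le y<b\qquad\text{and}\qquad h_S(y)=b-y\le p-a.\tag{2}$$

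**Lemma 2 (Monotonicity and independence).** *For every finite $T\subset\mathbb R$ and $y\in\mathbb R$, we have $h_{T\cup\{y\}}\ge h_T$ everywhere, and $h_{T\cup\{y\}}(y)=h_T(y)$.*

*Proof.* By Lemma 1(c), every tent of $T$ is a tent of $T\cup\{y\}$. This gives the inequality.

Suppose $h_{T\cup\{y\}}(y)>0$, and take a tent of $T\cup\{y\}$ as in (2). By Lemma 1(d), condition (1) involves only the points in $(-\infty,p)\cup[b,+\infty)$. Since $y\in[p,b)$, the interval is also a tent of $T$. ∎

### 3.3 Counting the Facilities

A *gap* is a pair $(s,t)$ of consecutive points of $S$. It is a *break* if $[s,t)$ contains the apex of a maximal tent, or if the tents do not cover $[s,t]$. Cutting $S$ at all breaks divides it into *blocks*. On each block, $h_S$ is the cost function of a single facility.

**Lemma 3.** *Let $I$ be the convex hull of a block. There is $\ell\in I$ such that $h_S(y)=|y-\ell|+h_S(\ell)$ for all $y\in I$.*

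*Proof.* Assume that $I$ is not a single point. The tents cover $I$, so on $I$ the function $h_S$ is piecewise linear with slopes $\pm1$. Suppose the slope changes from $+1$ to $-1$ at an interior point $z$. A maximal tent attaining $h_S(z)$ then has its apex at $z$, which creates a break inside the block. Hence the slope is $-1$ up to some point $\ell$ and $+1$ after it. ∎

We now show that there are at most $m$ blocks. The idea is to sweep from left to right and use up at least one index at every break.

The *label* of a gap $(s,t)$ is the least $i\in\{1,\dots,m-1\}$ such that
$$\lambda_{i+1}(s)\le\min\{P_i(t),\,t-s\},\tag{3}$$
and is $m$ if there is no such $i$. An index $i$ is *exhausted at* $t\in S$ if both of the following hold:

- every maximal tent with apex at least $t$ has rank greater than $i$;
- every gap $(s',t')$ with $s'\ge t$ has label greater than $i$.

**Lemma 4.** *Let $1\le i\le m$, $t\in S$ and $z\in C_i$ with $z\le t$. Suppose $\beta\in\mathbb R$ satisfies:*

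(i) *$\beta<t+\lambda_{i+1}(t)$;*

(ii) *$P_i(b)<\delta(z)$ for all $b>\beta$;*

(iii) *every maximal tent $[a,b]$ with apex $p\ge t$ has $b>\beta$ or $p-a<\delta(z)$.*

*Then $i\le m-1$, and $i$ is exhausted at $t$.*

*Proof.* Since $P_m\equiv+\infty$, condition (ii) gives $i\le m-1$. By Lemma 1(b), $\lambda_{i+1}(z)\ge\delta(z)$.

Suppose a maximal tent $[a,b]$ with apex $p\ge t$ has rank $j\le i$. Every $w\in(a,p]$ satisfies $\delta(w)\le P_j(b)\le P_i(b)$ and $\delta(w)\le p-a$. By (ii) and (iii), $\delta(w)<\delta(z)$. Thus $z\notin(a,p]$, and since $z\le p$ we get $z\le a$. For all $w\in(a,p]$ we now have $w^-\ge a\ge z$, so
$$\delta(w)<\delta(z)\le\lambda_{i+1}(z)\le\lambda_{i+1}(w^-).$$
Hence $(a,p]\subseteq C_{i+1}$. As $P_{i+1}(b)\ge P_j(b)$, the interval is an $(i+1)$-tent. This contradicts its rank.

Suppose a gap $(s',t')$ with $s'\ge t$ has label $j\le i$. By (3),
$$\delta(z)\le\lambda_{i+1}(t)\le\lambda_{j+1}(s')\le\min\{P_j(t'),\,t'-s'\}.$$
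Hence $t'\ge t+\lambda_{i+1}(t)>\beta$ and $P_i(t')\ge P_j(t')\ge\delta(z)$. This contradicts (ii). ∎

**Proposition 1.** *Every nonempty finite set $S$ has at most $m$ blocks.*

*Proof.* Index $0$ is exhausted at $\min S$. We prove the following step: if $j$ is exhausted at $t_0$ and $(s,t)$ is a break with $s\ge t_0$, then some $i$ with $j<i\le m-1$ is exhausted at $t$. Applying this to the breaks in order shows that there are at most $m-1$ of them.

**Case 1:** *There are a maximal tent $[a,b]$ with apex $p\in[s,t)$, an index $i>j$ and an $\varepsilon>0$ such that $(a,p+\varepsilon]\subseteq C_i$.*

Decrease $\varepsilon$ so that $p+\varepsilon\le t$ and $S\cap(b,b+2\varepsilon)=\emptyset$. By maximality, $[a,b+2\varepsilon]$ is not an $i$-tent. So some $z\in(a,p+\varepsilon]$ has $\delta(z)>P_i(b+2\varepsilon)$. We apply Lemma 4 to this $z$ with $\beta=b$.

- Condition (i) holds because $b=p+(p-a)$, $p<t$ and $p-a\le\lambda_{i+1}(t)$.
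- Condition (ii) holds because $P_i(b')\le P_i(b+2\varepsilon)$ for all $b'>b$, by the choice of $\varepsilon$.
- Condition (iii) holds because a maximal tent with a larger apex has a larger right end.

**Case 2:** *Case 1 does not apply.*

Let $i$ be the label of $(s,t)$, so $i>j$. Put $D=P_{i-1}(t)$. By the minimality of the label, or trivially if $i=1$,
$$\lambda_i(s)>\min\{D,\,t-s\}.\tag{4}$$

We first show that $D<t-s$. Suppose not. Then (4) gives $(s,t]\subseteq C_i$. Also, $S\cap[t,+\infty)$ contains $m-i+1$ points at pairwise distances at least $t-s$. Dropping the leftmost of them gives $P_i(2t-s)\ge t-s$. So $[s,2t-s]$ is an $i$-tent, and it covers $[s,t]$.

Since $(s,t)$ is a break, $[s,t)$ must then contain the apex of a maximal tent $[a,b]$. Its rank $r$ exceeds $j$, and $a\le s$. Therefore $(a,t]\subseteq C_{\min\{i,r\}}$, and Case 1 applies. This is a contradiction.

Thus $D<t-s$, and (4) gives $D<\lambda_i(s)$. Let $z=s+\min\{\lambda_i(s),\,t-s\}$. Then $z\in C_i$, $z\le t$ and $\delta(z)>D$. We apply Lemma 4 with $\beta=t+D$.

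- Condition (i) holds because $\lambda_{i+1}(t)\ge\delta(z)>D$.
- For (ii), suppose $b>t+D$ and $P_i(b)>D$. Adding $t$ to the $m-i$ points that witness $P_i(b)$ gives $P_{i-1}(t)>D$, which is false. So $P_i(b)\le D<\delta(z)$.
- For (iii), a tent with $p\ge t$ and $b\le t+D$ has $p-a=b-p\le D<\delta(z)$.

In both cases Lemma 4 completes the step. ∎

### 3.4 Bounding the Costs

**Proposition 2.** *For every $y\in S$, we have $h_S(y)\le(2^m-1)\,G(S)$.*

*Proof.* Write $G=G(S)$. Partition $S$ into clusters $A_1,\dots,A_q$ from left to right, with $q\le m$ and diameters at most $G$. Let $s_l=\max A_l$. We claim that
$$\lambda_{j+1}(y)\le(2^i-1)G\qquad\text{whenever }y\in A_i\text{ and }i\le j\le m.\tag{5}$$
We use induction on $i$. By Lemma 1(b), the set $C_j\cap(-\infty,y]$ lies in the union of the convex hulls of $A_1,\dots,A_i$ and the intervals $(s_l,s_l+\lambda_j(s_l)]$ with $l<i$. Each such $l$ is at most $j-1$, so $\lambda_j(s_l)\le(2^l-1)G$ by induction. The total length is at most
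$$iG+\sum_{l=1}^{i-1}(2^l-1)G=(2^i-1)G.$$

Now let $y\in A_i$. We may assume $h_S(y)>G$. Take a $j$-tent as in (2). It suffices to bound $p-a$.

**Case 1:** $P_j(b)\le G$. Then $\delta\le G$ on $(a,p]$, and $p\le\max S$. So $(a,p]$ lies in the union of the hulls of the clusters and the intervals $(s_l,s_l+G]$ with $l<q$. Hence $p-a\le(2m-1)G\le(2^m-1)G$.

**Case 2:** $P_j(b)>G$. Then $S\cap[b,+\infty)$ meets at least $m-j$ clusters. All of them lie to the right of $A_i$, because $b-y>G$. Hence $i\le j$, and (5) gives $p-a\le\lambda_{j+1}(y)\le(2^m-1)G$. ∎

## 4 Utilitarian Version with Any Number of Facilities

We use the same mechanism for both objectives.

**Mechanism Tent.** Let $S$ be the set of reported positions. For each block of $S$, open a facility at the point $\ell$ given by Lemma 3, with fee $e_{\max}+h_S(\ell)$. If there are fewer than $m$ blocks, repeat the leftmost facility.

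By Proposition 1, this is a valid outcome.

**Theorem 1.** *Tent is deterministic, anonymous and strategyproof.*

*Proof.* The outcome $o$ is determined by $S$. Since $h_S$ is 1-Lipschitz, each facility $\ell$ satisfies $|y-\ell|+h_S(\ell)\ge h_S(y)$ for all real $y$. Together with Lemma 3, this gives
$$\mathrm{cost}(y,o)\ge e_{\max}+h_S(y)\quad\text{for all }y\in\mathbb R,\quad\text{with equality for }y\in S.\tag{6}$$
Let $T$ be the set of positions reported by the agents other than $i$. By (6) and Lemma 2, a truthful report costs agent $i$ exactly
$$e_{\max}+h_{T\cup\{x_i\}}(x_i)=e_{\max}+h_T(x_i).$$
Any report $x_i'$ costs her at least
$$e_{\max}+h_{T\cup\{x_i'\}}(x_i)\ge e_{\max}+h_T(x_i).\qquad∎$$

**Theorem 2.** *For every $e$ with $r_e<+\infty$, the approximation ratio of Tent for the total cost is at most $\max\{r_e,(2^m-1)n\}$.*

*Proof.* By (6) and Proposition 2, the total cost is at most
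$$r_e\cdot n\,e_{\min}+(2^m-1)n\cdot G(S).$$
Now apply Observation 1. ∎

**Remark 1.** Tent runs in polynomial time. The reaches satisfy $\lambda_{j+1}(t)=\lambda_{j+1}(s)+\min\{\lambda_j(s),t-s\}$ on each gap $(s,t)$. Each value of $P_j$ is $0$, $+\infty$ or a distance between two reports, and a candidate value can be tested greedily. The longest $j$-tent starting at $a$ either ends at a point of $S$ or has apex $s+D$, where $s\in S$ and $D$ is $\lambda_j(s)$ or a value of $P_j$. So only polynomially many intervals need to be checked.

## 5 Egalitarian Version with Any Number of Facilities

### 5.1 Upper Bounds

**Theorem 3.** *For every $e$ with $r_e<+\infty$ and every $n$, the approximation ratio of Tent for the maximum cost is at most $\max\{r_e,2^{m+1}-2\}$.*

*Proof.* By (6) and Proposition 2, each agent pays at most
$$r_e\cdot e_{\min}+(2^{m+1}-2)\cdot G(S)/2.$$
Now apply Observation 1. ∎

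The following example shows that the bound $2^{m+1}-2$ is tight for Tent as $n$ grows. Let $e\equiv0$ and $\varepsilon=1/K$ for an integer $K>m$. Take $m$ clusters, each consisting of $K+1$ equally spaced points that span an interval of length $1$. The first spans $[0,1]$. If a cluster ends at $s_l$, the next begins at $2s_l-m\varepsilon$. Then $OPT_{mc}\le1/2$, and $s_m\to2^m-1$ as $\varepsilon\to0$.

We have $((j-1)\varepsilon,s_m]\subseteq C_j$ for all $j\le m$. This is clear for $j=1$. If it holds for $j$, then $\lambda_{j+1}(s)\ge s-(j-1)\varepsilon$ on $S$, which is at least the length of the gap after $s$ whenever $j\varepsilon\le s<s_m$. So it holds for $j+1$. Thus there is an $m$-tent that starts at $(m-1)\varepsilon$ and has apex $s_m$. The last agent pays at least $s_m-(m-1)\varepsilon$.

The impossibility result of [3] already holds for $m+1$ agents. On such profiles Tent does much better than its general bound.

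**Theorem 4.** *If $n=m+1$ and $r_e<+\infty$, the approximation ratio of Tent for the maximum cost is at most $\max\{r_e,2\}$.*

*Proof.* By (6) and Observation 1, it suffices to show that $h_S(y)\le G(S)$ for $y\in S$. If $|S|\le m$, then $G(S)=0$ and Proposition 2 applies. Otherwise $G(S)$ is the length of the shortest gap of $S$.

Let $T=S\setminus\{y\}=\{t_1<\dots<t_m\}$ and $t_{m+1}=+\infty$. By Lemma 2, $h_S(y)=h_T(y)$, so we compute with respect to $T$. Induction on $j$ shows that $\lambda_j(t_i)=0$ for $i<j$, and that
$$\lambda_j(t_j)=\min_{i<j}(t_{i+1}-t_i).$$

Let $[a,b]$ be a $j$-tent of $T$ with $a<y<b$. Since $\lambda_j(a)>0$, we have $a\ge t_j$. Since $P_j(b)>0$, we have $b\le t_{j+1}$. Hence $a=t_j$ and
$$p-a=\delta(p)\le\min\{\lambda_j(t_j),P_j(b)\}=\min_{i\ne j}(t_{i+1}-t_i).$$
The value of this tent at $y$ is at most $\min\{p-a,\ y-t_j,\ t_{j+1}-y\}$. It is therefore at most the length of every gap of $S$. ∎

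### 5.2 Lower Bound

Theorem 4 is optimal when $r_e\le2$. The classical lower bound of $2$ [11] does not cover mechanisms that use surcharges, so we give a separate proof.

**Theorem 5.** *Let $n\ge m+1$ and $r_e<+\infty$. No deterministic strategyproof mechanism with surcharges has an approximation ratio less than $2$ for the maximum cost.*

*Proof.* Suppose the ratio is $\rho<2$. Fix $\theta\in(\rho/2,1)$ and $Y_0>0$ such that $\rho(y/2+e_{\max})\le\theta y$ for all $y\ge Y_0$. Let $Y=Y_0/(1-\theta)$.

For $y\in(0,Y]$, consider the profile with agent 1 at $y$, with $n-m$ agents at $0$, and with one agent at each of $10Y,20Y,\dots,10(m-1)Y$. Let $u(y)$ be the cost of agent 1 in this profile.

Let $y\in[Y_0,Y]$. The optimum is at most $y/2+e_{\max}$, so every agent pays at most $\theta y<Y$. The distant agents therefore use $m-1$ different facilities, and the agents at $0$ and $y$ share the remaining one, say $(\ell,\varphi)$. The cost of the agents at $0$ gives $\ell\le\theta y$. Hence $u(y)=y-\ell+\varphi$.

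If agent 1 is at $\theta y$, she can report $y$ and use this facility. Strategyproofness gives $u(\theta y)\le\theta y-\ell+\varphi$, that is,
$$\theta y-u(\theta y)\ge y-u(y).$$
At $y=Y$ we have $Y-u(Y)\ge(1-\theta)Y=Y_0$. Iterating along $Y,\theta Y,\theta^2Y,\dots$, we reach some $y<Y_0$ with $y-u(y)\ge Y_0$. Then $u(y)<0$, a contradiction. ∎

## 6 Conclusions and Future Work

One posted price per facility is enough for a deterministic anonymous strategyproof mechanism to achieve a bounded ratio on the line, for any number of facilities and any entrance fee function with finite max-min ratio. For the maximum cost, the ratio does not depend on the number of agents.

The main open problem is the dependence on $m$. Our lower bound for the maximum cost is $2$, while the ratio of Tent is exponential in $m$. For the total cost, we have not shown that the factor $n$ is necessary. Tent ignores how many agents share a position, and a mechanism that uses this information might do better. Finally, our guarantees need $r_e<+\infty$. It remains open whether surcharges suffice for arbitrary entrance fee functions, in particular when facilities may be built only at prescribed sites.
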